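# Worst-Case Instant and History-Independent Propagation for Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

InstantGNN and its successors keep propagated node features up to date on a changing graph by pushing residuals. Their running times are amortized, and their output depends on past events: one event can touch every node, and undoing it may restore none of them. This paper shows that neither drawback is necessary. It gives a deterministic algorithm with the error guarantee of InstantGNN whose state is a function of the current graph and features alone. For constant teleport probability, **every** edge insertion or deletion costs $O(1/\varepsilon)$ time, apart from updating the adjacency lists. This is optimal even among amortized algorithms, and it holds for nonlinear propagation as well. A second algorithm gives up history independence and obtains the same worst-case bound for propagation that mixes feature channels. For linear propagation with small teleport probability, a randomized variant matches the amortized cost of pushing, event by event, up to one logarithm.

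## 1 Introduction

Many scalable Graph Neural Networks (GNNs) first propagate features over the graph and then train a predictor on the result. For a feature column $x$, InstantGNN of Zheng, Wang, Wei, Liu and Wang [1] uses

$$\pi=\sum_{\ell\ge0}\alpha(1-\alpha)^\ell P^\ell x,\qquad P=D^{-\beta}AD^{\beta-1}. \tag{1}$$

As the graph changes, it maintains an estimate $\hat\pi$ with

$$|\hat\pi(u)-\pi(u)|\le\varepsilon\, d(u)^{1-\beta}\qquad\text{for every node }u. \tag{2}$$

The analysis in [1] is amortized and assumes random endpoints. Banihashem et al. [2] recently allowed arbitrary updates and entrywise nonlinearities, with amortized time $O(1/(\alpha^2\varepsilon))$ for bounded features.

**Motivation.** Three uses of $\hat\pi$ in [1] ask for more than these analyses provide. Predictions should be available right after each event. A batch of events should be interchangeable with the same events processed singly. Finally, retraining is triggered by the drift of the representation, so a change that is immediately reverted should leave no drift.

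Residual pushing guarantees none of this. Even on a cycle, one event can cost $\Omega(n)$ time and leave a lasting change at every node (Proposition 6). This raises the question: *can propagation be instant at every single event, with a result that does not depend on how the graph was reached?*

The two demands appear to conflict. Worst-case bounds are usually obtained by postponing work, but postponed work is a record of the past.

**Contributions.** The answer is yes. The method replaces residuals by integer tokens, arranged in layers so that changing one token changes at most one token in the next layer.

- Theorem 1 gives a deterministic, history-independent algorithm with worst-case time $O(1/(\alpha^3\varepsilon))$ per edge event. The dependence on $\varepsilon$ is optimal (Theorem 5).
- Theorem 3 gives the same number of vector operations for nonexpansive maps that mix feature channels. Maintaining a propagation with feature mixing is left open in [2].
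- Theorem 4 improves the dependence on $\alpha$ in the linear case. The number of estimates it rewrites is optimal in both $\alpha$ and $\varepsilon$, up to one logarithm.

| Method | Propagation | Time per edge event | Guarantee | History independent |
|---|---|---|---|---|
| Push [2] | scalar, nonlinear | $O(1/(\alpha^2\varepsilon))$ | amortized | no |
| Exact inverse [2] | linear | $O(n^{1.5275})$ | worst case | output only |
| Theorem 1 | scalar, nonlinear | $O(1/(\alpha^3\varepsilon))$ | worst case | yes |
| Theorem 3 | mixing, nonlinear | $O(1/(\alpha^3\varepsilon))$ vector operations | worst case | no |
| Theorem 4 | linear | $O(\log n/(\alpha^2\varepsilon))$ | each event, w.h.p. | yes |

The table omits the $O(\log n)$ cost of updating the adjacency lists.

## 2 Preliminaries

Let $G$ be an undirected simple graph on the nodes $1,\dots,n$, where $n\ge2$, with a permanent self-loop added at each node. It has $m$ edges, counting the loops. The neighbor set $N(u)$ contains $u$, and $d(u)=|N(u)|$. The adjacency and degree matrices are $A$ and $D$. Throughout, $\alpha\in(0,1)$, $c=1-\alpha$, $\beta\in[0,1]$ and $\varepsilon\in(0,1]$.

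### 2.1 Dynamic Graphs

An *edge event* inserts or deletes one non-loop edge. An *attribute event* changes one $x(u)$ by an amount $\Delta$. Each $N(u)$ is stored as a sorted doubly linked list, with a balanced search tree to locate positions in $O(\log n)$ time. Real arithmetic, rounding and the evaluation of $d^\beta$ and of scalar activations take unit time.

**Problem Definition.** After every event, an array $\hat\pi$ satisfying (2) must be present in memory. An algorithm is *history independent* if its output and all its propagation variables are determined by the current $(G,x)$, together with the random seed if there is one. This definition concerns stored values, and excludes memory addresses and the shape of the search trees.

### 2.2 Personalized PageRank Based GNNs

Let $x(u),\pi(u)\in\mathbb R^F$, with any norm $|\cdot|$. Consider the fixed-point equation

$$\pi(u)=\sigma_u\big(\alpha x(u)+c\,(P\pi)(u)\big), \tag{3}$$

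where each $\sigma_u:\mathbb R^F\to\mathbb R^F$ is 1-Lipschitz. To fix the scale, assume that at all times

$$|\sigma_u(\alpha x(u)+cz)|\le\max\{1,|z|\}\qquad\text{for all }z. \tag{4}$$

This holds if $\sigma_u(0)=0$ and $|x(u)|\le1$. It also holds if $|\sigma_u|\le1$.

The *scalar* case $F=1$ is the model of [2], applied separately to each feature column. The *linear* case, where $\sigma_u$ is also the identity, is (1). The *mixing* case allows any $F$. An example is $\sigma_u(z)=\mathrm{ReLU}(\Theta z)$ with the Euclidean norm and a fixed weight matrix satisfying $\|\Theta\|_2\le1$.

Define

$$y(u)=\frac{\pi(u)}{d(u)^{1-\beta}},\qquad h_u(d,s)=d^\beta\,\sigma_u\big(\alpha x(u)+cs/d^\beta\big).$$

Guarantee (2) asks for each $y(u)$ within error $\varepsilon$.

**Lemma 1.**

(a) The map $s\mapsto h_u(d,s)$ is $c$-Lipschitz.

(b) $|h_u(d+1,s)-h_u(d,s)|\le1+2|s|/(d+1)$.

(c) Equation (3) has a unique solution. It satisfies $|y(u)|\le1$ and $d(u)y(u)=h_u\big(d(u),\sum_{w\in N(u)}y(w)\big)$.

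All proofs are in the appendix.

## 3 Related Work

### 3.1 Dynamic Propagation

Zhang, Lofgren and Goel [3] gave an amortized analysis of a dynamic version of the push method of Andersen, Chung and Lang [4]. Both [1] and [2] build on it, and [2] is the closest prior work. Yi and Wei [5] use layered pushing for certified approximate unlearning, where the propagation error is masked by noise.

A second approach maintains sampled random walks [6]. With it, Jayaram et al. [7] approximate global PageRank multiplicatively on undirected graphs in polylogarithmic update time. Their bound is quadratic in the inverse accuracy and assumes an oblivious adversary. They also show that on directed graphs one update can force $\Omega(n/\log n)$ estimates to change.

### 3.2 Tokens and Rotors

Dealing tokens to neighbors in cyclic order is the rotor-router model [8]. Bounding the error of discrete diffusion by a local divergence is due to Rabani, Sinclair and Wanka [9]; see [10] for randomized rounding. The entropy estimate used for Theorem 4 follows the method of [11]. Refreshing neighbors in round-robin order is a known device for worst-case dynamic algorithms, used for example in [12]. History-independent data structures are studied in [13].

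**Limitation.** To my knowledge, no earlier deterministic algorithm maintains (2) on general graphs with worst-case propagation work independent of the graph size, even if its output may depend on the history.

## 4 Token Propagation

The computation has layers $j=L-1,\dots,0$, and layer $0$ is the output. A token in layer $j$ has size $\delta_j$, where

$$L=\Big\lceil\frac1\alpha\ln\frac2\varepsilon\Big\rceil,\qquad \rho=1-\frac\alpha2,\qquad \delta_j=\frac{\alpha\varepsilon}{8}\,\rho^{-j}.$$

The choice $c<\rho<1$ is what makes the method work. Since $c<\rho$, a changed token never branches, and the rounding errors reaching the output form a geometric series. Since $\rho<1$, the numbers of tokens that an event disturbs directly in the different layers also form a geometric series. This avoids any factor of $\log(1/\varepsilon)$ in the cost of an edge event.

### 4.1 Basic Propagation Method

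To *deal* an integer $T$, possibly negative, to an ordered list of $d$ neighbors, write $T=qd+\ell$ with $0\le\ell<d$. The first $\ell$ neighbors get the share $q+1$, and the others get $q$. A deal is stored as a *cursor*: the number $q$ and a pointer to the $\ell$-th neighbor, which is nil if $\ell=0$.

Node $u$ holds $T_j(u)$ tokens in layer $j$ and deals them to its sorted list $N(u)$. Let $f_j(u\to w)$ be the share of $w$. Put $I_j(u)=\sum_{w\in N(u)}f_j(w\to u)$ and $I_L=0$. Writing $[a]$ for $a$ rounded toward zero, define

$$T_j(u)=\left[\frac{h_u\big(d(u),\,\delta_{j+1}I_{j+1}(u)\big)}{\delta_j}\right]. \tag{5}$$

> **Algorithm 1: Basic Token Propagation.**
> 1. For $j=L-1,\dots,0$, compute $T_j$ by (5), deal it, and compute $I_j$.
> 2. Output $\hat\pi(u)=\delta_0T_0(u)/d(u)^\beta$.

### 4.2 Instant Propagation Method

Deals can be repaired locally by two operations.

**Lemma 2.**

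(a) *Move.* Changing $T$ by $\pm1$ changes exactly one share, by $\pm1$.

(b) *Splice.* If a neighbor is removed, the remaining shares are the deal of their sum. If a neighbor is inserted at any position, it can be given a copy of an existing share so that the shares are again the deal of their sum.

Each operation updates the cursor in $O(1)$ time.

> **Algorithm 2: Dynamic Token Propagation.**
> 1. Apply the event to $G$ or $x$. For an edge event, splice at both endpoints in every layer, adjusting $T_j$ and $I_j$ by the shares added or removed.
> 2. For $j=L-1,\dots,0$, visit each node $w$ that is named in the event or whose counter $I_{j+1}(w)$ was touched. Bring $T_j(w)$ to the value (5) by moves. Each move updates $I_j$ at one neighbor.
> 3. Recompute $\hat\pi$ at the nodes visited in layer $0$.

**Batch update.** Algorithm 2 reproduces the state of Algorithm 1 exactly. Any ordering or grouping of events with the same final input therefore gives the same result, and a reverted change causes zero drift. Deleting an edge leaves exactly the counters that would be present had it never existed, which is exact unlearning for the propagation stage.

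### 4.3 Extension to Feature Mixing

Rounding a vector can change several coordinates at once, so changes could branch. The remedy is to use tokens only to schedule work, and to leave the values unrounded.

In layer $j$, node $u$ stores a vector $z_j(u)$, a message $\mu_j(u\to w)$ for each neighbor, and the incoming sum $S_j(u)=\sum_{w\in N(u)}\mu_j(w\to u)$, with $S_L=0$. Its outgoing messages form a queue with positions $0,\dots,d(u)-1$. Two invariants are kept:

- **(I1)** $d(u)\,z_j(u)=h_u(d(u),S_{j+1}(u))$.
- **(I2)** The message in position $i$ is within $i\delta_j/d(u)$ of $z_j(u)$.

Initially every message equals its sender's vector. A *refresh* overwrites the last message with $z_j(u)$, moves it to position $0$, and updates the recipient's sum.

> **Algorithm 3: Dynamic Propagation with Mixing.**
> 1. Apply the event. For an edge event, do the following at each endpoint $u$ in every layer. On insertion, put the new message $z_j(u)$ at the front. On deletion, remove the message and refresh once. Update the affected sums.
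> 2. For $j=L-1,\dots,0$, visit each node $w$ that is named in the event or whose sum $S_{j+1}(w)$ was touched. Let $z^*$ be the value required by (I1). Move $z_j(w)$ to $z^*$ in $\lceil d(w)|z^*-z_j(w)|/\delta_j\rceil$ equal steps, refreshing after each step.
> 3. Set $\hat\pi(w)=d(w)^{1-\beta}z_0(w)$ at the nodes visited in layer $0$.

### 4.4 Extension to Small Teleport Probability

Values as small as $\alpha=0.001$ are used in [1], so the dependence on $\alpha$ matters. In the linear case, rounding errors from different layers can be made to cancel, which permits larger tokens.

Fix $\lambda\ge1$, and put $\delta=\varepsilon/(2\lambda)$ and $b=D^\beta x$. The seed consists of two numbers $\theta_j,\eta_j\in[0,1)$ per layer, shared by all nodes. Replace (5) by

$$T_j=R_j-R_{j+1}+I_{j+1},\qquad R_j(u)=\Big\lfloor\frac{(c^j-c^L)\,b(u)}{\delta}+\theta_j\Big\rfloor,\quad R_L=0. \tag{6}$$

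In layer $j$, node $u$ deals to its sorted list read cyclically from position $\lfloor\eta_jd(u)\rfloor$, counting from zero. The output is $\hat\pi(u)=\delta T_0(u)/d(u)^\beta$. Updates follow Algorithm 2, except that Step 1 also shifts the starting positions.

### 4.5 Analysis

**Theorem 1 (Worst-Case Cost and History Independence).** In the scalar case, Algorithm 1 takes $O(mL)$ time and $O(m+nL)$ space, and its output satisfies (2). After every event, Algorithm 2 leaves exactly the state that Algorithm 1 computes on the new input. Every edge event takes time

$$O\Big(\log n+\frac1{\alpha^3\varepsilon}\Big).$$

Every attribute event at $u$ takes time $O\big(L^2+d(u)^\beta|\Delta|/(\alpha^2\varepsilon)\big)$.

Random events remain cheap in the setting where [1] obtains constant update time.

**Theorem 2 (Cost for Random Endpoints).** In the linear case with $\beta=0$, suppose each endpoint of an edge event is uniformly distributed, given the current input. Then Algorithm 2 makes $O(\|x\|_1/(\alpha^3n\varepsilon))$ moves in expectation, with $O(\log n+L)$ additional work.

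**Theorem 3 (Cost with Feature Mixing).** For every $F$ and every norm, Algorithm 3 maintains (2) in $O(mLF)$ space. It meets both per-event bounds of Theorem 1 when a vector operation, a norm computation and an evaluation of $\sigma_u$ each count as one step.

**Theorem 4 (Cost for Small $\alpha$).** In the linear case, let $\tau\in(0,1)$ and $\lambda=\sqrt{20\ln n\,\ln(2nL/\tau)}$, and draw the seed uniformly. The method of Section 4.4 is history independent. For each fixed input $(G,x)$, with probability at least $1-\tau$:

- the output satisfies (2);
- every possible next edge event takes $O(\lambda/(\alpha^2\varepsilon))$ time and changes $O(\lambda/(\alpha\varepsilon))$ entries of $\hat\pi$.

With $\lambda=1+4\sqrt{L\ln n}$ instead, the same conclusions hold for every seed and every input, with $O(\log n)$ added to the time.

In particular, consider polynomially many events chosen independently of the seed, with $L\le\mathrm{poly}(n)$. With high probability, every edge event among them costs $O(\log n/(\alpha^2\varepsilon))$. The deterministic choice of $\lambda$ gives $\tilde O(\alpha^{-5/2}/\varepsilon)$.

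## 5 Hard Instances

This paper reports no experiments. Two explicit instances show how the bounds compare with what is possible and with residual pushing. Both use linear propagation with $\|x\|_\infty\le1$.

The first is elementary. An $\Omega(1/\varepsilon)$ bound for the push algorithm itself appears in [2].

**Theorem 5 (Lower Bound).** Let $\alpha\le1/2$ and $\varepsilon\le1/1500$. There is an input with $O(1/(\alpha\varepsilon))$ nodes and an edge such that each insertion or deletion of that edge forces any algorithm maintaining (2) to rewrite $\Omega(1/(\alpha\varepsilon))$ entries of $\hat\pi$.

**Proposition 6 (Avalanches).** Let $\varepsilon\le1/5$. On a cycle with $n$ nodes, one attribute event can make InstantGNN push at every node, whatever the push order. After this event is reverted, every estimate still differs from its original value by more than $\alpha\varepsilon$. For $\beta<1$, one edge deletion can also cause $n$ pushes.

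## 6 Conclusion

For constant $\alpha$, neither a worst-case guarantee nor history independence increases the $\Theta(1/\varepsilon)$ propagation cost of an edge event. Two questions remain open. The first is whether a deterministic worst-case algorithm can match the amortized bound $O(1/(\alpha^2\varepsilon))$. The second is whether general feature mixing admits history independence at cost $O(1/\varepsilon)$.

## Appendix A: Proofs

Two elementary facts are used repeatedly. First, considering equal and opposite signs separately gives

$$\big|[a]-[a']\big|\le\big\lceil|a-a'|\big\rceil. \tag{7}$$

Second, if $M_L=0$ and $M_j\le M_{j+1}+B_j$ for $0\le j<L$, then

$$M_0\le\sum_{j<L}B_j,\qquad \sum_{j<L}M_j\le\sum_{j<L}(j+1)B_j. \tag{8}$$

### A.1 Proof of Lemma 1

Part (a) follows from the Lipschitz condition on $\sigma_u$.

For (b), put $\phi(z)=\sigma_u(\alpha x(u)+cz)$, $a=d^\beta$ and $a'=(d+1)^\beta$. The difference equals

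$$(a'-a)\,\phi(s/a')+a\big(\phi(s/a')-\phi(s/a)\big).$$

By (4) and the Lipschitz condition, its norm is at most $(a'-a)+2|s|(1-a/a')$. Now use $a'-a\le1$ and $a/a'\ge d/(d+1)$.

For (c), we have $(P\pi)(u)=d(u)^{-\beta}\sum_{w\in N(u)}y(w)$. So (3) says that $y$ is a fixed point of the map with coordinates $h_u\big(d(u),\sum_{w\in N(u)}y(w)\big)/d(u)$. By (a), this map is a $c$-contraction in the norm $\max_u|y(u)|$. By (4), it preserves the unit ball, because $d^{\beta-1}\max\{1,d^{1-\beta}\}=1$. Banach's fixed-point theorem gives the claim. ∎

### A.2 Proof of Lemma 2

An integer sequence is the deal of its sum exactly when it is nonincreasing and its first and last terms differ by at most one. Let $\kappa$ be the cursor's pointer. The share of $w$ is $q+1$ if $w$ is at or before $\kappa$, and $q$ otherwise. Whenever $\kappa$ becomes the last neighbor, replace $(q,\kappa)$ by $(q+1,\mathrm{nil})$, which describes the same shares.

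Increasing $T$ advances $\kappa$ by one position and raises one share. Decreasing $T$ reverses this step.

Removing a neighbor preserves the characterization above. If the removed neighbor is $\kappa$, the pointer moves to its predecessor, or to nil.

On insertion, keep the cursor unchanged. A new neighbor placed before $\kappa$ gets $q+1$, which is the share of $\kappa$. Otherwise it gets $q$, which is the share of the previously last neighbor. ∎

### A.3 An Error Lemma

**Lemma 3.** Let $z_j(u)$ and $\mu_j(u\to w)$ be given for $0\le j<L$. Put $\mu_L=0$ and $S_j(u)=\sum_{w\in N(u)}\mu_j(w\to u)$. Suppose that for all $j<L$,

$$\Big|z_j(u)-\frac{h_u(d(u),S_{j+1}(u))}{d(u)}\Big|\le\delta_j,\qquad |\mu_j(u\to w)-z_j(u)|\le\delta_j.$$

Then $|z_0(u)-y(u)|\le\varepsilon$. Moreover, for $j<L$ we have $\delta_j\le1/4$ and $|z_j(u)|+\delta_j\le3$. Finally, if $d'=d(u)\pm1\ge1$, then

$$|h_u(d',S_{j+1}(u))-h_u(d(u),S_{j+1}(u))|\le7. \tag{9}$$

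*Proof.* Put $E_L=1$ and $E_j=\delta_j+\max_u|z_j(u)-y(u)|$ for $j<L$. Every layer-$j$ message from $w$ is within $E_j$ of $y(w)$. Lemma 1(a,c) therefore gives $E_j\le cE_{j+1}+2\delta_j$, and hence

$$E_j\le c^{L-j}+2\delta_j\sum_{i\ge0}(c/\rho)^i\le c^{L-j}+\frac{4\delta_j}{\alpha}.$$

Since $c^L\le\varepsilon/2$, we get $E_0\le\varepsilon$.

Next, $\rho\ge e^{-\alpha}$ implies $\rho^{-j}\le2/\varepsilon$ for $j<L$. Thus $\delta_j\le\alpha/4$ and $E_j\le2$, so $|z_j(u)|+\delta_j\le3$. All messages then have norm at most $3$, and $|S_{j+1}(u)|\le3d(u)$. Lemma 1(b) gives (9). ∎

### A.4 Proof of Theorem 1

**Error and initialization.** Apply Lemma 3 with $z_j(u)=\delta_jT_j(u)/d(u)$ and $\mu_j=\delta_jf_j$. Its hypotheses hold because rounding in (5) changes a number by less than one, and each share is within one of $T_j(u)/d(u)$. This proves (2) and shows that every layer-$j$ share has absolute value at most $3/\delta_j$. Each layer takes $O(m)$ time to compute and stores $O(1)$ values per node.

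**History independence.** By Lemma 2, splices and moves keep the shares at $u$ equal to the deal of $T_j(u)$. The algorithm keeps $I_j$ equal to the sum of incoming shares. Step 2 restores (5) wherever either side may have changed, and work in layer $j$ does not disturb higher layers. Since (5) determines the layers one after another, the final state is that of Algorithm 1.

**Edge events.** Let $M_j$ be the number of moves in layer $j$, with $M_L=0$. The running time is $O(\log n+L+\sum_jM_j)$. Fix $j$, and let $k_w$ be the number of layer-$(j+1)$ moves that touch $I_{j+1}(w)$. Then $\sum_wk_w=M_{j+1}$.

If $w$ is not an endpoint, the expression rounded in (5) changes by at most

$$ck_w\delta_{j+1}/\delta_j=(c/\rho)\,k_w\le k_w.$$

By (7), node $w$ makes at most $k_w$ moves.

If $w$ is an endpoint, the quantity $\delta_{j+1}I_{j+1}(w)$ changes by at most $k_w\delta_{j+1}+3$, where the $3$ accounts for the spliced incoming share. With (9), the value of $h_w$ changes by at most $k_w\delta_j+10$. The splice at $w$ has also displaced $T_j(w)$ by at most $3/\delta_j$. So $w$ makes at most $k_w+13/\delta_j+1$ moves.

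Summing over $w$ gives $M_j\le M_{j+1}+28/\delta_j$. By (8),

$$\sum_jM_j\le\frac{28}{\delta_0}\sum_{j\ge0}(j+1)\rho^j=\frac{896}{\alpha^3\varepsilon}.$$

Also $L=O(1/(\alpha\varepsilon))$, so the bound follows.

**Attribute events.** The function $h_u$ changes pointwise by at most $\alpha d(u)^\beta|\Delta|$, and there is no splice. Hence

$$M_j\le M_{j+1}+1+\alpha d(u)^\beta|\Delta|/\delta_j,$$

and (8) gives the stated bound. ∎

### A.5 Proof of Theorem 2

Here $h_u(d,s)=\alpha x(u)+cs$. Put $T_L=0$. A deal never contains both a positive and a negative share, so the absolute values of its shares sum to $|T|$. As rounding is toward zero,

$$\delta_j\|T_j\|_1\le\alpha\|x\|_1+c\,\delta_{j+1}\|T_{j+1}\|_1.$$

By induction, $\|T_j\|_1\le\|x\|_1/\delta_j$.

Let the event have endpoints $u$ and $v$. Since $h_u$ does not depend on $d$, (7) shows that $u$ makes at most $k_u+|T_{j+1}(v)|+|T_j(u)|$ moves in layer $j$, with the counters read before the event. The symmetric bound holds for $v$. Therefore

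$$\mathbb E M_j\le\mathbb E M_{j+1}+\frac{4\|x\|_1}{n\delta_j},$$

and (8) completes the proof. ∎

### A.6 Proof of Theorem 3

**Invariants.** Write $d$ for the degree before an operation. A step changes $z_j(u)$ by at most $\delta_j/d$. The following refresh makes one message exact and increases the position of every other message by one, so (I2) is preserved. The refreshed message changes by at most $(d-1)\delta_j/d+\delta_j/d=\delta_j$.

On insertion, position $i$ becomes $i+1$, and $i/d\le(i+1)/(d+1)$.

On deletion followed by a refresh, the degree decreases and no surviving unrefreshed message has a smaller position than before. The refreshed message changes by at most $\delta_j$.

So (I2) always holds, and Step 2 restores (I1) layer by layer. Lemma 3 applies between events and gives (2).

**Cost.** Let $M_j$ count all refreshes in layer $j$, and let $k_w$ count the layer-$(j+1)$ refreshes received by $w$. If $w$ is not named in the event, then

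$$d(w)\,|z^*-z_j(w)|\le ck_w\delta_{j+1}\le k_w\delta_j,$$

so $w$ takes at most $k_w$ steps.

Let $w$ be an endpoint of an edge event, with old and new degrees $d,d'$ and old and new incoming sums $s,s'$. Lemma 3 gives $|s'-s|\le k_w\delta_{j+1}+3$. Using (9) and $|z_j(w)|\le3$,

$$d'|z^*-z_j(w)|\le|h_w(d',s')-h_w(d,s)|+|z_j(w)|\le k_w\delta_j+13.$$

Including the refresh in Step 1, node $w$ makes at most $k_w+13/\delta_j+2$ refreshes. Again $M_j\le M_{j+1}+28/\delta_j$. For an attribute event, the recurrence is also the one in A.4.

Each edge stores pointers to its $2L$ queue entries, so Step 1 takes $O(\log n+L)$ steps. Both bounds now follow as in A.4. ∎

### A.7 Proof of Theorem 4

Put $W=D^{-1}A$ and $g=D^{-1}b$. Then $\|g\|_\infty\le1$ and $y=\sum_{i\ge0}\alpha c^iW^ig$. Call the seed *good* for an input if, for all $j<L$ and all nodes $t$,

$$\left|\frac{T_j(t)}{d(t)}-\frac1\delta\sum_{i=j}^{L-1}\alpha c^i(W^{i-j}g)(t)\right|\le\lambda. \tag{10}$$

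**A good seed suffices.** Taking $j=0$, the error in $y(t)$ is at most $\delta\lambda+c^L\le\varepsilon$. Inequality (10) also bounds every layer-$j$ share in absolute value by $c^j/\delta+\lambda+1$.

On an edge event, splice the rotated list of each endpoint in each layer. The rank of the starting neighbor can be updated by one label comparison. The required rank $\lfloor\eta_jd(u)\rfloor$ changes by at most one, so the start must shift by $O(1)$ cyclic positions. A shift by one position consists of two splices: remove an end of the list and insert it at the other end.

Splices only copy existing share values. Step 1 therefore changes $O(1)$ shares in layer $j$, by a total of $O(c^j/\delta+\lambda)$. At each endpoint $u$, the value $b(u)$ changes by at most one, so $R_j(u)$ changes by at most $1+c^j/\delta$. By (6),

$$M_j\le M_{j+1}+O(c^j/\delta+\lambda).$$

Now (8) gives

$$M_0=O\Big(\frac1{\alpha\delta}+\lambda L\Big),\qquad \sum_jM_j=O\Big(\frac1{\alpha^2\delta}+\lambda L^2\Big).$$

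At most $M_0+2$ outputs change. Since $L=O(1/(\alpha\varepsilon))$ and $L^2=O(1/(\alpha^2\varepsilon))$, these are the claimed bounds. History independence holds for every seed, as in A.4.

**Decomposing the error.** Fix $j$ and $t$. Define $p_i(u)=W^{i-j}(t,u)/d(u)$ for $i\ge j$, and $p_{j-1}=0$. Then $\sum_ud(u)p_i(u)=1$ for $i\ge j$. For $i>j$, symmetry of $A$ gives

$$p_i(u)=\frac1{d(u)}\sum_{w\in N(u)}p_{i-1}(w). \tag{11}$$

Define the two kinds of rounding error

$$\xi_i(u,w)=f_i(u\to w)-\frac{T_i(u)}{d(u)},\qquad \zeta_i=R_i-\frac{(c^i-c^L)\,b}{\delta}.$$

All their entries lie in $[-1,1]$. Also $\sum_{w\in N(u)}\xi_i(u,w)=0$ and $\zeta_L=0$. For $j<i<L$, equation (11) yields

$$\langle p_{i-1},I_i\rangle=\langle p_i,T_i\rangle+X_i,\qquad X_i=\sum_u\sum_{w\in N(u)}\xi_i(u,w)\big(p_{i-1}(w)-p_i(u)\big).$$

Start from $T_j(t)/d(t)=\langle p_j,T_j\rangle$ and apply (6) and this identity repeatedly. The result is

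$$\frac{T_j(t)}{d(t)}=\sum_{i=j}^{L-1}\langle p_i,R_i-R_{i+1}\rangle+\sum_{i=j+1}^{L-1}X_i.$$

Here $R_i-R_{i+1}=\alpha c^ib/\delta+\zeta_i-\zeta_{i+1}$ and $\langle p_i,b\rangle=(W^{i-j}g)(t)$. Summation by parts shows that the difference in (10) equals

$$\sum_{i=j}^{L-1}Y_i+\sum_{i=j+1}^{L-1}X_i,\qquad Y_i=\langle p_i-p_{i-1},\zeta_i\rangle. \tag{12}$$

For $i>j$, let $a_i=\sum_u\sum_{w\in N(u)}|p_{i-1}(w)-p_i(u)|$. Then $|X_i|\le a_i$. The self-loop terms $w=u$ show that $|Y_i|\le a_i$ too. Finally, $|Y_j|\le1$.

**The entropy bound.** For $i>j$, the functions $\nu(u,w)=p_{i-1}(w)$ and $\nu'(u,w)=p_i(u)$ are probability distributions on ordered adjacent pairs, and $a_i=\|\nu-\nu'\|_1$. For $i\ge j$, let

$$H_i=-\sum_ud(u)\,p_i(u)\ln p_i(u).$$

This is the entropy of a distribution on at most $n^2$ points, so $0\le H_i\le2\ln n$. By (11), $\mathrm{KL}(\nu\,\|\,\nu')=H_i-H_{i-1}$. Pinsker's inequality $\|\nu-\nu'\|_1^2\le2\,\mathrm{KL}(\nu\,\|\,\nu')$ then gives

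$$\sum_{i>j}a_i^2\le4\ln n.$$

By Cauchy–Schwarz, (12) has absolute value at most $1+4\sqrt{L\ln n}$. For that value of $\lambda$, every seed is good, which proves the deterministic claim.

**Random seeds.** Reveal the numbers $\theta_i$ one at a time, and then $\eta_{L-1},\dots,\eta_{j+1}$ in that order.

Each $Y_i$ depends only on $\theta_i$. It has mean zero because $\mathbb E\lfloor a+\theta_i\rfloor=a$ for every real $a$.

The vector $T_i$ is determined before $\eta_i$ is revealed. Each node's starting position is uniform, so each share has conditional mean $T_i(u)/d(u)$. Hence $X_i$ has conditional mean zero.

Thus (12) is a sum of martingale differences whose deterministic bounds have squares summing to at most $1+8\ln n\le10\ln n$. By the Azuma–Hoeffding inequality, (10) fails for the pair $(j,t)$ with probability at most

$$2\exp\Big(-\frac{\lambda^2}{20\ln n}\Big)=\frac{\tau}{nL}.$$

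A union bound over the $nL$ pairs finishes the proof. In this case $\lambda\ge\ln n$, so the time bound absorbs the adjacency-list update. ∎

### A.8 Proof of Theorem 5

Let $k=\lfloor1/(600\alpha\varepsilon)\rfloor$, so that $\alpha k\ge2$. Take two stars with centers $u$ and $v$ and with $k$ leaves each. Set $x=1$ on the leaves of $u$ and $x=0$ elsewhere. Without the edge $(u,v)$, the vector $y$ vanishes on the second star.

With the edge present, a leaf $w$ with center $o$ satisfies $(1+\alpha)y(w)=\alpha2^\beta x(w)+cy(o)$. Eliminating the leaves gives

$$\Lambda y(u)=cy(v)+\frac{c\,\alpha k\,2^\beta}{1+\alpha},\qquad \Lambda y(v)=cy(u),$$

where

$$\Lambda=1+\alpha+k\,\frac{3\alpha-\alpha^2}{1+\alpha}\le4\alpha k.$$

Since $y\ge0$, $c\ge1/2$ and $c/(1+\alpha)\ge1/3$, we obtain $y(u)\ge1/12$ and $y(v)\ge1/(96\alpha k)$. Every leaf $w$ of $v$ therefore has $y(w)\ge1/(288\alpha k)>2\varepsilon$.

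The degree of $w$ is the same in both graphs, so no value of $\hat\pi(w)$ satisfies (2) in both. All $k$ of these estimates must change whenever the edge is toggled. ∎

### A.9 Proof of Proposition 6

InstantGNN starts from $\hat\pi=0$ and the residual $r=x$. It pushes at $w$ when $|r(w)|>\varepsilon d(w)^{1-\beta}$, and it adds attribute changes to $r$.

On the cycle every degree is $3$, so the threshold is $\gamma=\varepsilon3^{1-\beta}$. A push at $w$ adds $\alpha r(w)$ to $\hat\pi(w)$ and sends $cr(w)/3$ to each neighbor. Take $x\equiv(1-c/4)\gamma$, so that initialization makes no push.

Raise one attribute $x(u)$ by $\gamma/2$. Then $u$ must push, and all residuals stay nonnegative. Each push sends more than $c\gamma/3$ to both cycle neighbors, which puts any neighbor that has not yet pushed above the threshold. So every node pushes, and every estimate exceeds $\alpha\gamma\ge\alpha\varepsilon$.

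At termination $0\le r(u)\le\gamma$. Reverting the event therefore leaves $|r(u)|\le\gamma/2$. No push follows, and the estimates remain where they are.

For $\beta<1$, attach to $u$ a pendant node with zero signal, and set $x(u)=\varepsilon4^{1-\beta}$. Initialization again makes no push. Deleting the pendant edge leaves $r=x$, because $\hat\pi=0$, and lowers the threshold at $u$ to $\gamma<x(u)$. The same avalanche follows. ∎
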